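# A one-stage proof of the risk bound for least-squares regression on an MCMC design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fort, Gobet and Moulines bound the empirical $L_2$-risk of least-squares regression on a Markov chain design by the sum of a statistical term, an approximation term and an ergodic term. We prove their theorem, with the same assumptions and constants, without auxiliary lemmas. The earlier arguments known to us first reduce the error to the projected noise, and then count dimensions. We apply the count directly to the error, so that the reduction is not needed. The tools are one orthonormal basis of $\mathbb R^M$ and the additivity of variances. The basis is the classical one from the canonical form of the linear model.

KEYWORDS: least-squares regression, Markov chain design, nested expectation

AMS CLASSIFICATION: 62G08, 62J05, 65C40

## 1 Introduction

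**Statement of the problem.** The algorithm of [FGM17] approximates
$$\mathcal I:=\mathbb E\big[f(Y,\mathbb E[R|Y])\,\big|\,Y\in\mathcal A\big],\tag{1.1}$$
where the event $\{Y\in\mathcal A\}$ is rare. It runs a Markov chain in $\mathcal A$ for $M$ steps, draws one response at each step, and regresses the responses on $L$ functions. The main result, [FGM17, Theorem 1], bounds the mean squared error of this regression along the path. The chain need not be stationary, the design matrix may be rank-deficient, and the responses are only required to have bounded conditional variance. Our aim is to prove this result with as few steps as possible.

Section 2 states the theorem and two consequences, and Section 3 gives an example. The whole proof of the theorem is Section 4.1.

**Applications.** Quantities such as (1.1) measure the exposure of a derivative portfolio in extreme scenarios. For Lipschitz $f$, the regression bound controls the error caused by approximating the inner expectation; see Section 2.3.

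**Literature background and our contributions.** Once the path is frozen, the question is one of fixed-design regression. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the range of the design matrix, and let $\varepsilon$ be the noise vector. The proofs we know have two stages. The first bounds the squared error by an approximation error plus $|\Pi\varepsilon|^2$, in one of three ways.

a) In [GKKW02, Theorem 11.1] and [FGM17, Section 4.1], the conditional mean of the estimator is shown to solve a second, noiseless least-squares problem. This gives a bias–variance decomposition. In [FGM17], this stage takes two lemmas, a singular value decomposition and a pseudo-inverse.

b) The usual fixed-design argument (see for instance [Bar00]) identifies the fit with the projection of the responses. It then uses the linearity of $\Pi$, the Pythagorean identity, and the best-approximation property of the projected regression function.

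c) Bellec [Bel18, Proposition 2.1] starts from the variational inequality for the minimizer, completes a square, and identifies a supremum over a unit ball with $|\Pi\varepsilon|$. His argument also covers convex constraints. A related computation appears in [LRS15].

The second stage is the dimension count $\mathbb E|\Pi\varepsilon|^2\le\sigma^2L$, where $\sigma^2$ bounds the noise variance. It uses either an orthonormal basis, as in [GKKW02], or the equality between the trace and the rank of $\Pi$. Routes b) and c) are the shortest we know. The later work [BG21] treats nonlinear classes and out-of-sample errors by $\beta$-mixing methods.

Our observation is that the first stage can be omitted. In an orthonormal basis suited to the dimension count, every coordinate of the regression error is either a coordinate of the noise or a coordinate of the approximation error. At most $L$ coordinates are of the first kind, and summing squares gives the theorem. No projection operator, normal equation, second minimization problem, matrix inverse or trace is used.

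This change of coordinates is not ours. It is the canonical form of the linear model, familiar from the analysis of variance [Sch59, Chapter 1], [LR05, Section 7.1]. We claim a more economical proof, and no new principle. The saving over a) is substantial. The saving over b) and c) is modest, since these are already short. In particular, the geometry is that of b), and a reader who takes the properties of $\Pi$ for granted may find b) equally brief.

## 2 Algorithm and convergence results

We follow the notation of [FGM17]. The law of $Y\in\mathbb R^d$ given $\{Y\in\mathcal A\}$ is $\mu\,\mathrm d\lambda$, and $|\varphi|^2_{L_2(\mu)}:=\int\varphi^2\mu\,\mathrm d\lambda$. The kernel $\mathsf Q(x,\cdot)$ gives the law of the real response at the point $x$, and the regression function is
$$\phi_\star(x):=\int r\,\mathsf Q(x,\mathrm dr).$$
Let $\mathcal F$ be the linear span of measurable real functions $\phi_1,\dots,\phi_L$. These functions and $\phi_\star$ are square integrable under $\mu\,\mathrm d\lambda$, and $\psi_\star\in\mathcal F$ is a best approximation of $\phi_\star$ in $L_2(\mu)$. On $\mathbb R^M$, the Euclidean scalar product and norm are written $\langle\cdot\,;\cdot\rangle$ and $|\cdot|$.

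### 2.1 Algorithm

Fix a probability $\xi$ on $\mathcal A$ and a Markov kernel $\mathsf P$ on $\mathcal A$ that leaves $\mu\,\mathrm d\lambda$ invariant.

> **Algorithm 1** ([FGM17]).
>
> 1. Draw $X^{(0)}\sim\xi$. For $m=1,\dots,M$, draw $X^{(m)}\sim\mathsf P(X^{(m-1)},\cdot)$ and then $R^{(m)}\sim\mathsf Q(X^{(m)},\cdot)$.
> 2. Let $\widehat\phi_M$ be any (measurably chosen) minimizer of $\sum_{m=1}^M\big(R^{(m)}-\varphi(X^{(m)})\big)^2$ over $\varphi\in\mathcal F$.
> 3. Output $\widehat{\mathcal I}_M:=\frac1M\sum_{m=1}^Mf\big(X^{(m)},\widehat\phi_M(X^{(m)})\big)$.

The draws of Step 1 have the joint law
$$\xi(\mathrm dx_0)\prod_{m=1}^M\mathsf P(x_{m-1},\mathrm dx_m)\prod_{m=1}^M\mathsf Q(x_m,\mathrm dr_m).\tag{2.1}$$
We write $X^{(1:M)}$ for the design $(X^{(1)},\dots,X^{(M)})$.

### 2.2 Convergence results for the estimation of $\phi_\star$

The risk under study is
$$\Delta_M:=\mathbb E\left[\frac1M\sum_{m=1}^M\Big(\widehat\phi_M(X^{(m)})-\phi_\star(X^{(m)})\Big)^2\right].$$

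**Theorem 1** ([FGM17, Theorem 1])**.** *Suppose that the following two conditions hold.*

*(i) For some constant $C_{\mathsf P}$ and some sequence $\{\rho(m),m\ge1\}$,*
$$\Big|\xi\mathsf P^m\big[(\psi_\star-\phi_\star)^2\big]-|\psi_\star-\phi_\star|^2_{L_2(\mu)}\Big|\le C_{\mathsf P}\,\rho(m),\qquad m\ge1.\tag{2.2}$$

*(ii) The conditional variances are bounded:*
$$\sigma^2:=\sup_{x\in\mathcal A}\int\big(r-\phi_\star(x)\big)^2\,\mathsf Q(x,\mathrm dr)<\infty.\tag{2.3}$$

*Then*
$$\Delta_M\le\frac{\sigma^2L}{M}+|\psi_\star-\phi_\star|^2_{L_2(\mu)}+\frac{C_{\mathsf P}}M\sum_{m=1}^M\rho(m).\tag{2.4}$$

The proof is in Section 4.1. As in the earlier arguments, $\psi_\star$ may be replaced by any other element of $\mathcal F$. This gives a variant that does not involve the sampler.

**Corollary 2.** *Under condition (ii) alone,*
$$\Delta_M\le\frac{\sigma^2L}M+\inf_{\psi\in\mathcal F}\,\sup_{\mathcal A}|\psi-\phi_\star|^2.$$

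The proof is in Section 4.2.

### 2.3 Convergence results for the estimation of $\mathcal I$

For completeness, we recall how $\Delta_M$ controls the error on (1.1). Set
$$\mathcal J_M:=\frac1M\sum_{m=1}^Mf\big(X^{(m)},\phi_\star(X^{(m)})\big).$$

**Corollary 3** ([FGM17, Theorem 4])**.** *Suppose that $f(y,\cdot)$ is $C_f$-Lipschitz for every $y$, and that $\mathbb E|\mathcal J_M-\mathcal I|^2\le C/M$. Then*
$$\Big(\mathbb E\big|\widehat{\mathcal I}_M-\mathcal I\big|^2\Big)^{1/2}\le C_f\sqrt{\Delta_M}+\sqrt{C/M}.$$

The proof, which is the one in [FGM17], is recalled in Section 4.3.

## 3 Application: a put option in dimension 1

In the example of [FGM17, Section 3.1], the stock price at the risk horizon is a positive function $s(Y)$, and $\mathcal A=\{y:s(y)\le s_\star\}$. The response is $R=(K-s(Y)G)_+$, where $G$ is lognormal with mean one and independent of $Y$. Take $L=2$, $\phi_1=1$ and $\phi_2=s$.

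Since $0\le R\le K$, we have $\sigma^2\le K^2/4$. The call price $c(u):=\mathbb E(uG-K)_+$ is nonnegative and nondecreasing, and the identity $t_+=t+(-t)_+$ gives $\phi_\star=K-s+c\circ s$. Hence the function $K-s+c(s_\star)/2\in\mathcal F$ is within $c(s_\star)/2$ of $\phi_\star$ on $\mathcal A$. By Corollary 2,
$$\Delta_M\le\frac{K^2}{2M}+\frac{c(s_\star)^2}4$$
for every sampler and every initial law. The last term is small when $s_\star$ is far below $K$, which agrees with the accuracy reported in [FGM17] for two basis functions.

## 4 Proofs of the results of Section 2

### 4.1 Proof of Theorem 1

Condition on $X^{(1:M)}=x=(x_1,\dots,x_M)$. By (2.1), the entries of $\mathbf R:=(R^{(1)},\dots,R^{(M)})$ are then independent, with laws $\mathsf Q(x_m,\cdot)$. Identify each function $\varphi$ with the vector $(\varphi(x_1),\dots,\varphi(x_M))$. In this way $\mathcal F$ becomes a subspace of $\mathbb R^M$, of dimension $k\le L$.

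Choose an orthonormal basis $e_1,\dots,e_M$ of $\mathbb R^M$ whose first $k$ vectors span this subspace, and write $[v]_j:=\langle v;e_j\rangle$. The least-squares criterion is $\sum_{j=1}^M([\mathbf R]_j-[\varphi]_j)^2$. As $\varphi$ ranges over $\mathcal F$, its first $k$ coordinates are free and the others are zero. So every minimizer satisfies
$$[\widehat\phi_M]_j=[\mathbf R]_j\quad(j\le k),\qquad\qquad[\widehat\phi_M]_j=0=[\psi_\star]_j\quad(j>k).$$
Subtracting $[\phi_\star]_j$ and summing squares gives
$$|\widehat\phi_M-\phi_\star|^2=\sum_{j\le k}[\mathbf R-\phi_\star]_j^2+\sum_{j>k}[\psi_\star-\phi_\star]_j^2.\tag{4.1}$$

The last sum is at most $|\psi_\star-\phi_\star|^2$. Each coordinate $[\mathbf R-\phi_\star]_j=\sum_me_{j,m}\big(R^{(m)}-\phi_\star(x_m)\big)$ is a sum of independent centered variables, so by (2.3) its second moment is at most $\sigma^2\sum_me_{j,m}^2=\sigma^2$. Therefore
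$$\mathbb E\Big[|\widehat\phi_M-\phi_\star|^2\,\Big|\,X^{(1:M)}=x\Big]\le\sigma^2L+\sum_{m=1}^M(\psi_\star-\phi_\star)^2(x_m).\tag{4.2}$$

Integrate over the design and divide by $M$. Since $X^{(m)}$ has law $\xi\mathsf P^m$, condition (2.2) gives (2.4). $\square$

*Remark.* The basis is chosen for each fixed $x$ and does not appear in (4.2), so it need not be measurable in $x$. The argument covers every rank $k$, including $k=0$ and $k=M$, for which one of the sums in (4.1) is empty.

### 4.2 Proof of Corollary 2

The derivation of (4.2) does not use condition (i), and it uses no property of $\psi_\star$ other than $\psi_\star\in\mathcal F$. It therefore applies to any fixed $\psi\in\mathcal F$. Bound each term of the sum in (4.2) by $\sup_{\mathcal A}|\psi-\phi_\star|^2$, integrate, divide by $M$, and take the infimum over $\psi$. $\square$

### 4.3 Proof of Corollary 3

By the Lipschitz property and the Cauchy–Schwarz inequality,
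$$|\widehat{\mathcal I}_M-\mathcal J_M|^2\le\frac{C_f^2}M\sum_{m=1}^M\Big(\widehat\phi_M(X^{(m)})-\phi_\star(X^{(m)})\Big)^2.$$
The right-hand side has expectation $C_f^2\Delta_M$. The claim follows from the triangle inequality in $L_2(\mathbb P)$. $\square$
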